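# How Many Levels Does the Convex Relaxation for Fokker-Planck Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Khoo and Lim estimate the marginals of a $d$-dimensional equilibrium density by testing the stationary Fokker-Planck equation against functions of at most $K$ variables. We ask which level $K$ determines the 1-marginals for all smooth pairwise potentials on the torus with a given connected interaction graph. For every such graph the answer is $K=d$. At level $d-1$, along an explicit family of weak but rapidly oscillating potentials, every probability measure is a weak limit of feasible densities. Errors arbitrarily close to one in total variation also occur when the equilibrium has a spectral gap and an arbitrarily accurate meanfield approximation. We then test the vanishing of the probability flux instead, which needs no new unknowns. The required level is now governed by the pathwidth $w$ of the graph: it exceeds $w/2$, it is $O(w^2)$, and it is $\Theta(w)$ for bounded degree. With all smooth test functions, level 5 is exact on rings of every length at every positive temperature.

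## 1. Introduction

The equilibrium of a Langevin process solves a linear partial differential equation (PDE) in as many variables as the system has coordinates. Chen, Khoo and Lim [6] avoid the cost of this PDE by keeping only its consequences for clusters of at most $K$ coordinates. This gives a hierarchy of convex programs for low-order moments or marginals. They give an error bound for the first level under three assumptions: a spectral gap, an accurate meanfield approximation, and a bound on the error in the effective force over the feasible set. The third is an assumption on the relaxation itself, and one might hope to remove it by raising the level. In this note we show that no level below $d$ achieves this. We also show how much is gained by writing the PDE in first-order form.

### 1.1. Fokker-Planck equation

Let $G=([d],E)$ be a connected graph with $d\ge2$. As in the analysis of [6], each variable lives on the circle $\Omega=\mathbb R/\mathbb Z$. A *potential on $G$* is a function

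$$V(x)=\sum_{i=1}^dV_i(x_i)+\sum_{ij\in E}V_{ij}(x_i,x_j)$$

with smooth terms. At inverse temperature $\beta>0$, the equilibrium density $\rho^\star\propto e^{-\beta V}$ solves the stationary Fokker-Planck equation (FPE)

$$L\rho:=-\beta^{-1}\nabla\cdot\big(\rho^\star\,\nabla(\rho/\rho^\star)\big)=0. \tag{1}$$

It also has zero probability flux:

$$\rho^\star\,\nabla(\rho/\rho^\star)=\nabla\rho+\beta\rho\nabla V=0. \tag{2}$$

Each equation has $\rho^\star$ as its only probability solution. The programs of [6] relax (1). Partial integration of (2) gives the classical Yvon–Born–Green equations [11].

Both kinds of relaxation have been studied for discrete spins. Cho et al. [7] use the analogue of (2). Cho and Sun [8] prove asymptotic convergence for the analogue of (1). Fawzi and Fawzi [10] prove that, under mixing assumptions, both converge exponentially in the radius of a window around the observable. Both [8] and [10] observe that the equations of type (2) imply those of type (1). On infinite trees, stationarity need not imply reversibility [15]. Our systems are finite, so any difference between (1) and (2) comes from truncation alone.

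### 1.2. Our contributions

The following results hold for every connected graph $G$.

1. The relaxation of (1) can be asymptotically vacuous at level $d-1$. For the potentials $\sum_{ij\in E}\cos(2\pi Mx_i)\cos(2\pi Mx_j)$ and any fixed $\beta$ outside a discrete set, every probability measure is a weak limit of feasible densities as $M\to\infty$ (Theorem 1). This includes all sufficiently small $\beta$.
2. A spectral gap of at least one and an arbitrarily small meanfield error, in the sense of [6], still allow a feasible density at level $d-1$ whose 1-marginals are all nearly singular to the true ones (Theorem 2).
3. The relaxation of (2) determines the 1-marginals at level $O(w^2)$, where $w$ is the pathwidth of $G$, and at level $O(w)$ if the degree is bounded (Theorem 3). No mixing assumption is needed.
4. At levels up to $w/2$, the relaxation of (2) can have errors arbitrarily close to one in total variation (Theorem 4).

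All our spurious solutions are smooth positive densities on $\Omega^d$, so no strengthening of the semidefinite constraints excludes them. They require potentials with large derivatives. The results describe feasible sets, and do not address the point selected by a regularizer as in [6, §2.3].

To our knowledge, the level needed for exactness was not known for either relaxation. The closest analogue is the theorem of Wainwright and Jordan [17] that treewidth bounds the level at which the Sherali–Adams and Lasserre hierarchies describe the marginal polytope. Here bounded treewidth is not enough. Pathwidth has appeared before in connection with linear equations for graph isomorphism [9].

Theorems 1 and 2 use correctors and two-scale expansions from periodic homogenization [3, 12]. The new point is that sources invisible at level $d-1$ remove the solvability condition that normally yields the homogenized equation. Theorem 4 combines a parity construction in the tradition of [5] with the lacunary frequencies of Riesz products [18].

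### 1.3. Organization

Section 2 defines the two hierarchies. Section 3 analyzes the relaxation of (1). Section 4 analyzes the relaxation of (2) and gives examples. Section 5 concludes.

## 2. PDE hierarchies for the FPE

Let $\mathcal F_K$ be the span of all smooth functions of at most $K$ coordinates. The unknown at level $K\ge1$ is a linear functional $\ell$ on $\mathcal F_{K+1}$ with $\ell(1)=1$. A consistent family of $(K+1)$-marginals defines such a functional, and so does a probability density $\rho$. We write $\rho_I$ for the marginal on $I\subseteq[d]$, and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_{L^1}$.

### 2.1. Stationary relaxation

The *stationary equations* of level $K$ are

$$\ell(L^*t)=0\quad\text{for all }t\in\mathcal F_K,\qquad L^*t=-\beta^{-1}\Delta t+\nabla V\cdot\nabla t. \tag{3}$$

These are the equations of the continuous marginal relaxation of [6]. They contain those of the cluster moment relaxation for any smooth periodic basis.

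Write $\partial_{[d]}=\partial_1\cdots\partial_d$. This operator annihilates $\mathcal F_{d-1}$. Hence a density $\rho$ satisfies (3) at level $d-1$ whenever

$$L\rho=\partial_{[d]}b\quad\text{for some smooth } b \text{ on }\Omega^d. \tag{4}$$

### 2.2. Zero-flux relaxation

Put $D_ig=\partial_ig-\beta g\,\partial_iV$ and

$$\mathcal N_K=\operatorname{span}\{D_ig:\ g=g(x_I)\text{ smooth},\ i\in I,\ |I|\le K\}\subseteq\mathcal F_{K+1}.$$

The *zero-flux equations* of level $K$ require $\ell$ to vanish on $\mathcal N_K$. For a density they read

$$\int\rho^\star\,\partial_i(\rho/\rho^\star)\,dx_{I^c}=0\qquad(i\in I,\ |I|\le K). \tag{5}$$

They imply (3), because $L^*t=-\beta^{-1}\sum_{i\in I}D_i\partial_it$ for $t=t(x_I)$. Both systems depend on $\beta$ and $V$ only through $\beta V$.

A level is *exact on $G$* if, for every potential on $G$ and every $\beta$, each solution satisfies $\ell(f)=\int f\rho^\star$ for all $f\in\mathcal F_1$. Level $d$ is exact for both relaxations, since $L^*t=f-\int f\rho^\star$ has a smooth solution.

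Our upper bounds use no positivity, and our lower bounds use genuine densities. All results therefore remain true after adding any constraints that every probability density satisfies.

## 3. Analysis of the stationary relaxation

By (4), level $d-1$ cannot detect a source of the form $\partial_{[d]}b$. We show that in a periodic landscape such sources can drive a net current in any direction. The current can then be chosen to cancel the diffusion of any slowly varying profile.

### 3.1. Preliminaries

Let

$$W(y)=\sum_{ij\in E}\cos(2\pi y_i)\cos(2\pi y_j),\qquad \mu=e^{-\beta W}\Big/\int_{\Omega^d} e^{-\beta W}.$$

For $k\in\mathbb R^d$, the *corrector* $\chi_k$ is the smooth periodic function of mean zero with

$$\nabla\cdot\big(\mu\,(k+\nabla\chi_k)\big)=0. \tag{6}$$

It is linear in $k$. Constants in this section may depend on $G$, $\beta$ and fixed auxiliary data, but never on the integer $M$.

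**Lemma 1.** *There is a set $\mathcal Z\subset(0,\infty)$, with finitely many points in each bounded interval, such that for $\beta\notin\mathcal Z$ the map $k\mapsto\partial_{[d]}\chi_k$ is injective.*

*Proof.* Equation (6) gives $\chi_k=\beta\Delta^{-1}[\nabla W\cdot(k+\nabla\chi_k)]$, where $\Delta^{-1}$ is taken to vanish on constants. For small $\beta$ the right side is a contraction in $H^1$. The Fourier coefficients of $W$ equal $1/4$ on $\mathcal E=\{\pm e_i\pm e_j:ij\in E\}$ and vanish elsewhere. Iteration yields

$$2\pi\mathrm i\,\widehat\chi_k(n)=\sum_{m\ge1}\Big(\frac\beta4\Big)^m\sum_{n_1,\dots,n_m}\frac{k\cdot n_1}{|s_1|^2}\prod_{l=2}^m\frac{n_l\cdot s_{l-1}}{|s_l|^2}. \tag{7}$$

The inner sum runs over sequences in $\mathcal E$ whose partial sums $s_l=n_1+\dots+n_l$ are nonzero and satisfy $s_m=n$.

Fix a spanning tree $T$ of $G$. For $\sigma\in\{\pm1\}^d$, let $n^\sigma=(\sigma_i\deg_T i)_{i\in[d]}$. Given $k\ne0$, choose $\sigma$ with $\sigma_ik_i=|k_i|$ for all $i$, and take $n=n^\sigma$ in (7).

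We have $\sigma\cdot n^\sigma=2(d-1)$ and $\sigma\cdot n_l\le2$. So there are no terms with $m<d-1$. When $m=d-1$, every $n_l$ has the form $\sigma_ie_i+\sigma_je_j$, and every term is nonnegative.

One of these terms lists the edges of $T$, starting at a vertex that maximizes $|k_i|$, so that each later edge meets an earlier one. That term is at least $c|k|$. The terms with $m\ge d$ contribute $O(\beta^d|k|)$. Thus, for small $\beta>0$ and all $k\neq0$,

$$|\operatorname{Im}\widehat\chi_k(n^\sigma)|\ge(c'\beta^{d-1}-C\beta^d)|k|>0 .$$

The $2^d\times d$ matrix $(\operatorname{Im}\widehat\chi_{e_j}(n^\sigma))_{\sigma,j}$ therefore has rank $d$ for small $\beta>0$. Its entries are real analytic in $\beta\in\mathbb R$, since (6) is a coercive problem depending analytically on $\beta$. Let $\mathcal Z$ be the set of positive zeros of a $d\times d$ minor that does not vanish identically. No coordinate of $n^\sigma$ is zero, so $\widehat\chi_k(n^\sigma)\ne0$ implies $\partial_{[d]}\chi_k\ne0$. ∎

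For the rest of this section, $\beta\notin\mathcal Z$.

**Lemma 2.** *For every smooth periodic vector field $r$, there are smooth periodic functions $\phi,b$ and a smooth periodic antisymmetric matrix field $S$ such that*

$$r+\mu\nabla\phi=\nabla\cdot S+e_1\,\partial_2\cdots\partial_d\,b.$$

*Proof.* Let $\omega_k=k+\nabla\chi_k$. Integration by parts gives

$$\int(e_1\partial_2\cdots\partial_db)\cdot\omega_k=(-1)^{d-1}\int b\,\partial_{[d]}\chi_k.$$

By Lemma 1, we can choose $b$ in the span of the functions $\partial_{[d]}\chi_{e_j}$ so that $\tilde r=r-e_1\partial_2\cdots\partial_db$ is orthogonal to every $\omega_k$. Choose $\phi$ so that $J=\tilde r+\mu\nabla\phi$ is divergence free. Then (6) gives, for every $k$,

$$\int J\cdot k=\int J\cdot\omega_k=\int\tilde r\cdot\omega_k+\int\mu\,\omega_k\cdot\nabla\phi=0.$$

So $J$ has mean zero, and $S_{ij}=\Delta^{-1}(\partial_jJ_i-\partial_iJ_j)$ satisfies $\sum_j\partial_jS_{ij}=J_i$. ∎

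Lemma 2 places no condition on $r$. A two-scale expansion can therefore start from an arbitrary profile.

**Lemma 3.** *Fix $N\ge1$. There are smooth periodic functions $\phi_\alpha$ such that, for every $p\in C^\infty(\Omega^d)$ and every integer $M\ge1$, the function*

$$h(x)=p(x)+\sum_{1\le|\alpha|\le N}M^{-|\alpha|}\phi_\alpha(Mx)\,\partial^\alpha p(x) \tag{8}$$

*satisfies*

$$\nabla\cdot\big(\mu(Mx)\nabla h\big)=\partial_{[d]}B+\nabla\cdot R,\qquad\|R\|_\infty\le C_pM^{-N}, \tag{9}$$

*where $B$ and $R$ are smooth and supported in $\operatorname{supp}p$.*

*Proof.* We show by induction on $N\ge0$ that there are finitely many smooth periodic coefficients $\phi_\alpha,b_\alpha,r_\alpha$ such that every $P\in C^\infty(\mathbb R^d)$ satisfies

$$\nabla\cdot\Big(\mu\nabla\Big(P+\sum_{1\le|\alpha|\le N}\phi_\alpha\partial^\alpha P\Big)\Big)=\partial_{[d]}\sum_{1\le|\alpha|\le N}b_\alpha\partial^\alpha P+\nabla\cdot\sum_{|\alpha|>N}r_\alpha\partial^\alpha P. \tag{10}$$

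For $N=0$, take $r_{e_i}=\mu e_i$.

For the inductive step, take $|\alpha|=N+1$ and apply Lemma 2 to $r_\alpha$, obtaining $\phi_\alpha,b_\alpha,S_\alpha$. With $Q=\partial^\alpha P$, the Leibniz rule gives

$$Qr_\alpha+\mu\nabla(\phi_\alpha Q)=\nabla\cdot(QS_\alpha)+e_1\partial_2\cdots\partial_d(b_\alpha Q)+\sum_{\gamma\ne0}\tilde r_\gamma\,\partial^\gamma Q$$

for finitely many smooth periodic fields $\tilde r_\gamma$. Take the divergence. The first term on the right disappears by antisymmetry. Adding the resulting identities to (10) proves the case $N+1$.

Finally, put $P(y)=p(y/M)$ and $y=Mx$. This gives (9) with $R=\sum_{|\alpha|>N}M^{1-|\alpha|}r_\alpha(Mx)\partial^\alpha p$. ∎

We remove the remainder with an estimate of Stampacchia [16]. We include its proof to make the constant's dependence explicit.

**Lemma 4.** *Let $a>0$ and $R$ be smooth on $\Omega^d$. Then $\nabla\cdot(a\nabla u)=-\nabla\cdot R$ has a smooth solution with $\|u\|_\infty\le C_d\|R\|_\infty/\min a$.*

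*Proof.* Take a solution with median zero. Put $\kappa=\|R\|_\infty/\min a$, and let $v(s)=|\{u>s\}|$ for $s\ge0$. Testing with $(u-s)_+$ gives $\int_{u>s}|\nabla u|^2\le\kappa\int_{u>s}|\nabla u|$. By Cauchy–Schwarz, $\int_{u>s}|\nabla u|\le\kappa v(s)$.

The function $(u-s)_+$ vanishes on at least half of the torus. The $L^1$ Sobolev inequality and Hölder's inequality therefore give

$$\Phi(s):=\int(u-s)_+\le C\kappa\,v(s)^{1+1/d},$$

where $C$ depends only on $d$. Since $\Phi'=-v$, the function $\Phi^{1/(d+1)}$ decreases at rate at least $(C\kappa)^{-d/(d+1)}/(d+1)$ while it is positive. As $\Phi(0)\le C\kappa$, we get $u\le(d+1)C\kappa$. The same argument applies to $-u$. ∎

### 3.2. Main theorems

**Theorem 1.** *Let $\beta\notin\mathcal Z$, and let $p$ be any smooth positive probability density on $\Omega^d$. Let $\rho^\star_M$ be the equilibrium of $V(x)=W(Mx)$. For every sufficiently large integer $M$, there is a smooth positive probability density $\rho_M$ that solves the stationary equations of level $d-1$ and satisfies*

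$$\|\rho_M/\rho_M^\star-p\|_\infty\le C/M.$$

*Consequently every probability measure on $\Omega^d$ is a weak limit of such solutions as $M\to\infty$, and the least exact level of the stationary relaxation on $G$ is $d$.*

*Proof.* Here $\rho_M^\star(x)=\mu(Mx)$. Apply Lemma 3 with $N=1$, and then Lemma 4 with $a=\rho_M^\star$. We obtain $h+u=p+O(1/M)$ uniformly, and

$$\nabla\cdot\big(\rho_M^\star\nabla(h+u)\big)=\partial_{[d]}B.$$

For large $M$, the function $\rho_M^\star(h+u)$ is positive and has integral $1+O(1/M)$. Its normalization $\rho_M$ satisfies (4) and the stated bound.

The densities $\rho_M^\star$ converge weakly to the uniform density, so $\rho_M$ converges weakly to $p$. Smooth positive densities are weakly dense among probability measures, and a diagonal argument gives the second claim. Choosing $p$ with a nonuniform 1-marginal shows that level $d-1$ is not exact. ∎

The equilibrium in Theorem 1 lies within a factor $e^{\pm2\beta|E|}$ of the uniform density, and $\beta$ may be arbitrarily small. The meanfield assumption of [6] also controls a gradient. We meet it by confining the interaction to a region of small equilibrium mass.

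**Theorem 2.** *For every $\eta>0$ there are a potential on $G$ and an inverse temperature with the following properties.*

*(i) $\operatorname{Var}_{\rho^\star}(s)\le\int|\nabla s|^2\rho^\star$ for all smooth $s$.*

*(ii) $\big\|\prod_i\rho_i^\star/\rho^\star-1\big\|_{H^1(\rho^\star)}\le\eta$.*

*(iii) Some smooth positive probability density $\rho$ solves the stationary equations of level $d-1$ and has $\|\rho_i-\rho_i^\star\|_{\rm TV}\ge1-\eta$ for every $i$.*

*Proof.* Fix $\beta\notin\mathcal Z$ with $\beta|E|\le\frac12$. Let $A=[-\frac14,\frac14]$ and $A_0=[-\frac18,\frac18]$, viewed as arcs of $\Omega$. Choose a smooth even probability density $m_0$ on $\Omega$ that vanishes on $A$ and is nondecreasing on $[0,\frac12]$. Choose a smooth $\zeta:\Omega\to[0,1]$ that is supported in $A$ and equals one on $A_0$. Put

$$\delta=M^{-2},\qquad m=\delta+(1-\delta)m_0,\qquad\psi(t)=\zeta(t)\cos(2\pi Mt),$$

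$$U=\sum_{ij\in E}\psi(x_i)\psi(x_j),\qquad V=U-\beta^{-1}\sum_i\log m(x_i),\qquad a=e^{-\beta V}.$$

We verify the three properties for large $M$.

(i) On $[0,1]$, the density $m$ is nonincreasing as one moves away from $\frac12$. By Cauchy–Schwarz,

$$\int_{1/2}^1\big(s-s(\tfrac12)\big)^2m\le\frac12\int_{1/2}^1s'(t)^2\int_t^1m(x)\,dx\,dt\le\frac14\int_{1/2}^1(s')^2m.$$

The same holds on $[0,\frac12]$. So $m$, and by tensorization $m^{\otimes d}$, has Poincaré constant at most $\frac14$. Multiplying a density by $e^{-\beta U}$ increases this constant by at most the factor $e^{\max\beta U-\min\beta U}\le e$. (See [1, Ch. 4] for both standard facts.) Since $e/4<1$, (i) follows.

(ii) Both $U$ and $\nabla U$ vanish unless at least two coordinates lie in $A$. Also $\int_Am=\delta/2$. Hence

$$g_i(x_i)=\int e^{-\beta U}\prod_{j\ne i}m(x_j)\,dx_j$$

satisfies $g_i=1+O(\delta)$ and $g_i'=O(M\delta)$, and $Z=\int a=1+O(\delta^2)$. Now

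$$\frac{\prod_i\rho_i^\star}{\rho^\star}=Z^{1-d}e^{\beta U}\prod_ig_i.$$

The set where at least two coordinates lie in $A$ has $\rho^\star$-mass $O(\delta^2)$. There this ratio is $O(1)$, with gradient $O(M)$. Elsewhere it is $1+O(\delta)$, with gradient $O(M\delta)$. The norm in (ii) is therefore $O(M\delta)=O(1/M)$.

(iii) Let $N=2d+1$ and $p=q^{N+1}$, where $q\ge0$ is smooth, nonzero and supported in the interior of $A_0^d$. Take $h,B,R$ from Lemma 3. On $A_0^d$ we have $a=c_0\delta^d\mu(Mx)$, where $c_0=\int e^{-\beta W}$. So, on the whole torus,

$$\nabla\cdot(a\nabla h)=c_0\delta^d\,(\partial_{[d]}B+\nabla\cdot R).$$

Since $\min a\ge e^{-1/2}\delta^d$, Lemma 4 provides $u$ with $\|u\|_\infty=O(M^{-N})$ and

$$\nabla\cdot\big(a\nabla(h+u)\big)=c_0\delta^d\,\partial_{[d]}B.$$

Next, $|\partial^\alpha p|\le Cq^{N+1-|\alpha|}$ for $|\alpha|\le N$. By (8), $h\ge0$ wherever $Mq$ exceeds a suitable constant, and $h=O(M^{-N-1})$ elsewhere. For a large enough constant $C_1$, we may therefore define a positive density

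$$\rho\propto a\,(h+u+C_1M^{-N}).$$

It satisfies (4). Before normalization, its mass is at least $c\delta^d=cM^{-2d}$ on $A_0^d$, and is $O(M^{-2d-1})$ outside. Thus $\rho_i(A_0)=1-O(1/M)$, whereas $\rho_i^\star(A_0)=O(\delta)$. ∎

Property (i) is Assumption 1 of [6] with $\lambda_1=1$, read for functions of mean zero. Property (ii) is its Assumption 2 with $\eta_1=\eta$. These two assumptions alone therefore give no recovery guarantee at any level below $d$. The analysis in [6, §4.2] also imposes an a priori bound on gradients of density ratios. That bound is not part of the convex programs in [6, §2], and we do not impose it.

## 4. Analysis of the zero-flux relaxation

### 4.1. Preliminaries

A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that each edge lies in a bag and the bags containing any vertex form a nonempty interval. The *pathwidth* $w$ of $G$ is the least possible maximum bag size, minus one. We use two published characterizations.

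* **Vertex separation** [13]. The vertices can be ordered so that every initial segment contains at most $w$ vertices with a neighbor outside the segment.
* **Node search** [13, 14]. Initially all edges are contaminated. A move places a searcher on a vertex or removes one. An edge becomes clear when both ends are occupied, and is recontaminated if a searcher-free path joins it to a contaminated edge. The least number of searchers that can make all edges clear is $w+1$.

For the upper bound we show that $f-\int f\rho^\star\in\mathcal N_K$. In the language of Schwinger–Dyson control variates [2], this is a zero-variance control variate built from $K$-body functions. The first lemma is the standard coordinatewise solution of a divergence equation.

**Lemma 5.** *Let $\pi>0$ be smooth and let $B\subseteq J\subseteq[d]$. Suppose that $\partial_i\log\pi$ depends only on $x_J$ for each $i\in B$. If $F=F(x_J)$ is smooth and $\int F\pi\,dx_B=0$, then*

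$$F=\sum_{i\in B}(\partial_ig_i+g_i\,\partial_i\log\pi)$$

*for smooth functions $g_i(x_J)$ that vanish at $x_i=0$ and $x_i=1$.*

*Proof.* We can factor $\pi=\pi_1(x_J)\pi_2(x_{B^c})$ and replace $\pi$ by $\pi_1$. Label $B=\{1,\dots,b\}$ and put $u_j=\int F\pi_1\,dx_1\cdots dx_j$. Then $u_0=F\pi_1$ and $u_b=0$. Take $g_j=\pi_1^{-1}\int_0^{x_j}(u_{j-1}-u_j)$, integrating in the $j$-th variable. The integrand has mean zero in that variable, so $g_j$ is periodic and vanishes at both endpoints. The sum $\sum_j\partial_j(\pi_1g_j)$ telescopes to $F\pi_1$. ∎

The second lemma passes from $F\pi$ to a multiple of $\pi$ through products of two marginals. Relative to $\pi$, each product depends only on the variables of $F$ and those at the cut.

**Lemma 6.** *Let $\pi(z_1,\dots,z_m)$ be a probability density that is a product of smooth positive factors on the vertices and edges of a graph. The variables may be vectors. For $A\subseteq[m]$, let $\partial A$ be the set of all ends of edges between $A$ and $A^c$. Given a smooth $F=F(z_S)$, define*

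$$F_A=\frac{\pi_A(z_A)}{\pi(z)}\int F\pi\,dz_A .$$

*Then $F_\emptyset=F$, $F_{[m]}=\int F\pi$, and $F_A$ depends only on the variables in $S\cup\partial A$. Moreover,*

$$\int(F_A-F_{A\cup\{v\}})\,\pi\,dz_v=0\qquad(v\notin A).$$

*Proof.* Write $\pi=\alpha(z_A)\,\gamma(z_{\partial A})\,\alpha'(z_{A^c})$. Then

$$F_A=\gamma^{-1}\Big(\int\gamma\alpha'\,dz_{A^c}\Big)\Big(\int F\alpha\gamma\,dz_A\Big),$$

which gives the claim about dependence. Both $\int F_A\pi\,dz_v$ and $\int F_{A\cup\{v\}}\pi\,dz_v$ equal $\pi_A\int F\pi\,dz_{A\cup\{v\}}$. ∎

The lower bound needs one combinatorial fact. Say that $I$ *guards* $U\subseteq[d]$ if every edge between $U$ and $U^c$ has an end in $I$. Call $U$ and $U'$ *$K$-adjacent* if some set $I$ with $|I|\le K$ guards $U$ and contains $U\triangle U'$. Such a set also guards $U'$.

**Lemma 7.** *If $2K\le w$, no chain of $K$-adjacent sets joins $\emptyset$ to $[d]$.*

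*Proof.* Suppose $\emptyset=U_0,\dots,U_n=[d]$ is such a chain, with $I_t$ witnessing step $t$. Put $Z_t=U_t\cup I_t=U_{t-1}\cup I_t$. Every vertex of $Z_t\setminus I_t$ has all its neighbors in $Z_t$. So once the edges inside $Z_t$ are clear, they stay clear while $I_t$ is occupied.

Occupying $I_1=Z_1$ clears the edges inside $Z_1$. Suppose $I_t$ is occupied and the edges inside $Z_t$ are clear. Occupy $I_{t+1}$ as well. An edge inside $Z_{t+1}=U_t\cup I_{t+1}$ either has an end in $U_t\setminus I_t$, and so lies inside $Z_t$, or has both ends occupied. All these edges are now clear, and we may vacate $I_t\setminus I_{t+1}$. This clears $G$ with $2K$ searchers, so $2K\ge w+1$. ∎

### 4.2. Main theorems

**Theorem 3.** *Let $G$ have pathwidth $w$ and maximum degree $\deg G$. The zero-flux relaxation is exact on $G$ at each of the following levels:*

*(a) $K=(\deg G+1)(w+1)+1$;*

*(b) $K=5$, if $G$ is a path or a cycle;*

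*(c) $K=\frac52(w+1)(w+2)$.*

*In case (b), level $r+4$ determines all $r$-marginals.*

*Proof.* It suffices to show that $f-\int f\rho^\star\in\mathcal N_K$ for each smooth function $f$ of one coordinate.

Order the vertices as $v_1,\dots,v_d$, and let $A_k=\{v_1,\dots,v_k\}$. Lemma 6 with $\pi=\rho^\star$ gives

$$f-\int f\rho^\star=\sum_{k=1}^d(f_{A_{k-1}}-f_{A_k}).$$

Let $J_k$ consist of the coordinates of $f$, the sets $\partial A_{k-1}$ and $\partial A_k$, and $v_k$ with its neighbors. By Lemma 5 with $B=\{v_k\}$, the $k$-th term lies in $\mathcal N_{|J_k|}$.

(a) Use the vertex separation ordering. At most $w$ vertices of $A_{k-1}$ have a neighbor outside $A_{k-1}$. These vertices, $v_k$, and their neighbors cover $J_k$, apart from the coordinate of $f$. This gives the bound.

(b) On a cycle, number the vertices consecutively, starting from a coordinate of $f$. Then $J_k\subseteq\{d,1,k-1,k,k+1\}$. A function of $r$ coordinates adds at most $r-1$ indices. A path with $d\geq3$ is a subgraph of a cycle, and $d=2$ is immediate.

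(c) Let $\mathbb E_C$ denote conditional expectation under $\rho^\star$ given $x_{C^c}$, and let $k_b=\frac52b(b+1)$. We prove the following by induction on $b$.

> Suppose $G[C]$ has a path decomposition with bags of size at most $b$, and $Y\subseteq C^c$ contains every outside neighbor of $C$. If $F$ is a smooth function of $x_Y$ and one coordinate in $C$, then $F-\mathbb E_CF\in\mathcal N_{|Y|+k_b}$.

Part (c) is the case $C=[d]$, $Y=\emptyset$, $b=w+1$. The case $b=0$ is vacuous.

*Reduction to a chain.* Discard empty bags, and let $B_1$ be the first bag. Let $B_{s+1}$ be the first bag after $B_s$ that is disjoint from it, for as long as one exists. By the interval property, the resulting blocks $B_1,\dots,B_m$ are pairwise disjoint, and every bag meets $X=\bigcup_sB_s$. Put $B_0=B_{m+1}=\emptyset$.

Split $R=C\setminus X$ into the sets $R_s$ of vertices whose bags lie strictly between $B_s$ and $B_{s+1}$, or after $B_m$ when $s=m$. The outside neighbors of $R_s$ lie in $Y\cup B_s\cup B_{s+1}$, and $G[R_s]$ has a path decomposition with bags of size at most $b-1$.

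Suppose $Y\cup B_s\cup B_{s+1}\subseteq J\subseteq Y\cup X$, and $H$ is a smooth function of $x_J$ and one coordinate in $R_s$. No edge joins different sets $R_s$, so $\mathbb E_RH=\mathbb E_{R_s}H$. The induction hypothesis gives

$$H-\mathbb E_RH\in\mathcal N_{|J|+k_{b-1}}. \tag{11}$$

In particular, $\bar F=\mathbb E_RF$ depends on $x_Y$ and at most two blocks, and $F-\bar F\in\mathcal N_{|Y|+k_b}$.

*Telescoping along the chain.* Let $\pi(x_X\mid x_Y)$ be the conditional density of $x_X$ given $x_{C^c}$. An edge inside $X$ lies within one block or joins consecutive blocks. Integrating out $R_s$ couples only $B_s$, $B_{s+1}$ and $Y$. So, for fixed $x_Y$, the density $\pi$ factors along the path of blocks. Differentiating under the integral gives $\partial_i\log\pi=-\beta\,\mathbb E_R\partial_iV$ for $i\in X$.

Apply Lemma 6 to the initial segments of this path, with $x_Y$ as a parameter. We get

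$$\bar F-\mathbb E_CF=\sum_{s=1}^mH_s,\qquad\int H_s\pi\,dx_{B_s}=0.$$

Here $H_s$ depends only on $x_J$, where $J$ consists of $Y$, the blocks $B_{s-1},B_s,B_{s+1}$, and the blocks of $\bar F$. Thus $|J|\le|Y|+5b$. By Lemma 5, $H_s$ is a sum over $i\in B_s$ of terms

$$\partial_ig-\beta g\,\mathbb E_R\partial_iV=D_ig+\beta\sum_{j\in R:\ ij\in E}\big(g\,\partial_iV_{ij}-\mathbb E_R[g\,\partial_iV_{ij}]\big),$$

with $g=g(x_J)$. The first term on the right lies in $\mathcal N_{|J|}$. Every $j$ in the sum lies in $R_{s-1}$ or $R_s$, so (11) applies to the others. Since $5b+k_{b-1}=k_b$, the induction is complete. ∎

The dependence on pathwidth is necessary.

**Theorem 4.** *Let $1\le K\le w/2$ and $\beta,\eta>0$. There are a potential on $G$ and a smooth positive probability density $\rho$ that solves the zero-flux equations of level $K$ and has $\|\rho_i-\rho_i^\star\|_{\rm TV}\ge1-\eta$ for every $i$.*

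*Proof.* We first allow several angles at each vertex, then amplify the error, and finally return to one angle per vertex.

*Step 1: a spurious solution.* Give vertex $i$ the variables $y_i=(y_{ie})_{e\ni i}$, one angle for each incident edge. Put $c_{ie}=\cos(2\pi y_{ie})$ and

$$a_i=\tfrac12\prod_{e\ni i}c_{ie},\qquad T=\prod_{e=ij\in E}\big(1+\tfrac12c_{ie}c_{je}\big),\qquad P_U=T\prod_{i\in U}a_i.$$

Let $\lambda(U)=1+\theta$ if a chain of $K$-adjacent sets joins $U$ to $\emptyset$, and let $\lambda(U)=1$ otherwise. Define probability densities

$$\mu\propto\sum_UP_U=T\prod_i(1+a_i),\qquad\nu\propto\sum_U\lambda(U)P_U,$$

with $\theta>0$ small enough that $\nu>0$. The density $\mu$ is positive and has only vertex and edge factors.

The key identity is

$$\int P_U\,dy_{I^c}=0\quad\text{unless } I \text{ guards } U. \tag{12}$$

To see it, take an edge $e=jl$ with $j\in U$, $l\notin U$ and $j,l\notin I$. The angle $y_{le}$ occurs only in the factor $1+\frac12c_{je}c_{le}$, which integrates to one. The only remaining occurrence of $y_{je}$ is the factor $c_{je}$ of $a_j$, which integrates to zero.

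The factor $T$ cancels in $\nu/\mu$. Pairing $U$ with $U\cup\{i\}$ and differentiating gives

$$\mu\,\nabla_{y_i}\frac\nu\mu=\text{const}\cdot\frac{\nabla a_i}{1+a_i}\sum_{U\not\ni i}\big(\lambda(U\cup\{i\})-\lambda(U)\big)P_U. \tag{13}$$

Let $i\in I$ and $|I|\le K$. If $I$ guards $U$, then $U$ and $U\cup\{i\}$ are $K$-adjacent, so the coefficient in (13) vanishes. Otherwise (12) applies. Therefore

$$\int\mu\,\nabla_{y_i}(\nu/\mu)\,dy_{I^c}=0. \tag{14}$$

*Step 2: every 1-marginal is wrong.* The sets $U\not\ni i$ guarded by $\{i\}$ are the unions of components of $G-i$. For these sets $\lambda(U\cup\{i\})=\lambda(U)$, and integration edge by edge gives

$$\int P_U\,dy_{[d]\setminus\{i\}}=\kappa_U\prod_{e=ij,\ j\in U}c_{ie},\qquad\kappa_U>0.$$

By (12), only these sets contribute to the marginal, and

$$\nu_i\propto(1+a_i)\sum_U\lambda(U)\,\kappa_U\prod_{e=ij,\ j\in U}c_{ie}.$$

The same formula with $\lambda\equiv1$ gives $\mu_i$. Since $G$ is connected, distinct sets $U$ give distinct monomials, and these are linearly independent. By Lemma 7,

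$$\lambda([d]\setminus\{i\})=\lambda([d])=1\ne\lambda(\emptyset).$$

Hence $\nu_i\ne\mu_i$ for every $i$.

*Step 3: amplification.* Place $N$ independent copies on the same graph, and let $\bar\mu=\mu^{\otimes N}$ and $\bar\nu=\nu^{\otimes N}$. By the law of large numbers, we can fix $N$ such that $\|\bar\nu_i-\bar\mu_i\|_{\rm TV}>1-\eta$ for all $i$.

Each component of $\bar\mu\nabla_{y_i}(\bar\nu/\bar\mu)$ is a component of (13) in one copy, multiplied by $\nu$ in all other copies. So (14) persists. Each such component is also a smooth function of $y_i$ times a trigonometric polynomial.

*Step 4: one angle per vertex.* Substitute

$$y_i=\iota_i(x_i)=(x_i,Mx_i,M^2x_i,\dots),$$

and put $\rho^\star=\bar\mu\circ\iota$ and $\rho=\bar\nu\circ\iota$. If a trigonometric polynomial has degree less than $M$ in each angle, no nonzero frequency in $y_i$ becomes zero under this substitution. Integrating it over $x_i$ then gives the same result as integrating it over $y_i$.

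For large $M$ it follows that $\rho^\star$ and $\rho$ are probability densities, with marginals $\bar\mu_i\circ\iota_i$ and $\bar\nu_i\circ\iota_i$. The chain rule and (14) give (5). Moreover, $V=-\beta^{-1}\log\rho^\star$ is a potential on $G$.

Finally, approximating the continuous function $|\bar\nu_i-\bar\mu_i|$ uniformly by trigonometric polynomials shows that

$$\|\rho_i-\rho_i^\star\|_{\rm TV}\longrightarrow\|\bar\nu_i-\bar\mu_i\|_{\rm TV}\qquad(M\to\infty).$$

A sufficiently large $M$ completes the proof. ∎

### 4.3. Examples

Theorems 1, 3 and 4, together with standard values of pathwidth [4], give the following least exact levels.

| Graph on $d$ vertices | Stationary relaxation | Zero-flux relaxation |
|---|---|---|
| Path or cycle | $d$ | at most $5$ |
| Complete binary tree | $d$ | $\Theta(\log d)$ |
| $\sqrt d\times\sqrt d$ grid | $d$ | $\Theta(\sqrt d)$ |
| Complete graph | $d$ | between $d/2$ and $d$ |

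In particular, no fixed level is exact on all trees, although belief propagation is.

Theorem 3 also holds when $\Omega$ is a compact interval, with the test function $g$ in $D_ig$ required to vanish for $x_i\in\partial\Omega$. The proof is unchanged, because Lemma 5 produces such functions. This covers the Ginzburg-Landau ring of [6, §5.1.2], with its equilibrium restricted to the computational box. For that model, [6] reports a relative error of about one half in the second-order moments at level 1. With all smooth test functions, the zero-flux equations determine every 1-marginal at level 5 and every 2-marginal at level 6. This holds for every length, coupling and positive temperature.

## 5. Conclusion

Equations (1) and (2) have the same solution, but their truncations behave very differently. In the worst case over smooth pairwise potentials on a connected graph, the stationary relaxation needs all $d$ levels, even with a spectral gap and an accurate meanfield approximation. The zero-flux relaxation has the same unknowns, and it is exact at a bounded level on a class of connected graphs precisely when that class has bounded pathwidth.

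Two questions remain open. For unbounded degree, we do not know whether the bound $O(w^2)$ can be lowered to $O(w)$. We also have not determined the best error at level $K$ when the derivatives of $\beta V$ are bounded.

## References

[1] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[2] T. Bhattacharya, S. Lawrence and J.-S. Yoo, Control variates for lattice field theory, arXiv:2307.14950.

[3] A. Bensoussan, J.-L. Lions and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*, North-Holland, 1978.

[4] H. L. Bodlaender, A partial $k$-arboretum of graphs with bounded treewidth, *Theoret. Comput. Sci.* 209 (1998).

[5] J.-Y. Cai, M. Fürer and N. Immerman, An optimal lower bound on the number of variables for graph identification, *Combinatorica* 12 (1992).

[6] Y. Chen, Y. Khoo and L.-H. Lim, Convex relaxation for Fokker-Planck, arXiv:2306.03292.

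[7] M. Cho, B. Gabai, Y.-H. Lin, V. A. Rodriguez, J. Sandor and X. Yin, Bootstrapping the Ising model on the lattice, arXiv:2206.12538.

[8] M. Cho and X. Sun, Bootstrap, Markov chain Monte Carlo, and LP/SDP hierarchy for the lattice Ising model, arXiv:2309.01016.

[9] H. Dell, M. Grohe and G. Rattan, Lovász meets Weisfeiler and Leman, *ICALP*, 2018.

[10] H. Fawzi and O. Fawzi, Convergence of linear programming hierarchies for Gibbs states of spin systems, arXiv:2506.06125.

[11] J.-P. Hansen and I. R. McDonald, *Theory of Simple Liquids*, 4th ed., Academic Press, 2013.

[12] V. V. Jikov, S. M. Kozlov and O. A. Oleinik, *Homogenization of Differential Operators and Integral Functionals*, Springer, 1994.

[13] N. G. Kinnersley, The vertex separation number of a graph equals its path-width, *Inform. Process. Lett.* 42 (1992).

[14] L. M. Kirousis and C. H. Papadimitriou, Searching and pebbling, *Theoret. Comput. Sci.* 47 (1986).

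[15] P. Lammers and F. Toninelli, Non-reversible stationary states for majority voter and Ising dynamics on trees, arXiv:2211.01033.

[16] G. Stampacchia, Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus, *Ann. Inst. Fourier* 15 (1965).

[17] M. J. Wainwright and M. I. Jordan, Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations, Technical Report 671, Department of Statistics, UC Berkeley, 2004.

[18] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
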